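# Sharp limits on improving directions of negative curvature by pivoting and Lanczos iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direction of negative curvature for a symmetric matrix of order $n$ can be taken from a pivot block of order at most $b$ in an unmodified triangular factorization, and then improved by $k$ unpreconditioned Lanczos steps. This paper studies the fraction of the smallest eigenvalue that such a procedure can guarantee, in exact arithmetic and with the best pivot order. If $2\le b\le n-k$ and $n-k\ge\log n$, the fraction is of order $b/(n-k)$. It is asymptotic to $b/(4(n-k))$ when $b\to\infty$ and $b+\log n=o(n-k)$. The upper bound comes from ill-conditioned matrices that defeat all pivot orders at once.

*Keywords:* Negative curvature; Symmetric indefinite factorization; Lanczos method; Unconstrained optimization

## 1. Introduction

Linesearch methods that seek second-order critical points of a smooth function need, whenever the Hessian $H$ has smallest eigenvalue $\lambda_H<0$, a vector $z\ne0$ such that

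$$z^THz\le\theta\lambda_H\|z\|^2. \tag{1}$$

The adapted curvilinear search of Olivares, Moguerza and Prieto [13] is one such method. Its convergence theory accepts any fixed $\theta>0$, but the decrease that it guarantees at a saddle point is proportional to $\theta^3$. The authors take $z$ from a matrix factorization, and close by asking what could be gained from improving it iteratively. We determine how much this can raise $\theta$ in the worst case.

The modified Cholesky factorization of Gill and Murray [8] guarantees no positive $\theta$, as Moré and Sorensen [11] observed. They used the factorization of Bunch and Parlett [4] instead, obtaining a bound in terms of the condition number of the triangular factor. In the worst case this bound decays exponentially with $n$, as does that of Forsgren, Gill and Murray [7] for a partial Cholesky factorization. Iterative improvement was studied by Boman [3] and by Olivares and Moguerza [12]. More recent work extracts negative curvature from principal submatrices [9] and from factorizations within Krylov methods [6].

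Scott [16] showed that a badly chosen starting vector can delay the Lanczos method until its last step. This does not settle our question, because a factorization offers exponentially many starting vectors and we allow the best one. In the opposite direction, the closest results concern rank-revealing pivots [5,10] and restricted invertibility. In particular, Ravichandran [14] used the barrier method of Batson, Spielman and Srivastava [2] to move an extreme eigenvalue by deleting rows and columns. We use the same averaging idea, but need control on both sides: one principal submatrix must remain substantially indefinite while a slightly smaller one is substantially positive definite.

Let $\theta(n,b,k)$ be the best guarantee in (1) with pivot blocks of order at most $b$ and $k$ Lanczos steps. Our main result is that, when $b\to\infty$ and $b+\log n=o(n-k)$,

$$\theta(n,b,k)=(1+o(1))\,\frac{b}{4(n-k)}.$$

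The order $b/(n-k)$ is correct whenever $2\le b\le n-k$ and $n-k\ge\log n$. In this sense, a Lanczos step is worth as much as removing one variable.

Section 2 defines the directions. Section 3 constructs the worst-case matrices. Section 4 shows that good pivots exist, and Section 5 adds the Lanczos steps and proves the main result. Section 6 discusses its scope.

## 2. Basic definitions and computation of the directions

Let $H$ be real symmetric of order $n$, with $\lambda_H<0$. The *quality* of $z\ne0$ is $z^THz/(\lambda_H\|z\|^2)$. For an index set $U$, we write $H_U$ for the principal submatrix and $\lambda_U$ for its smallest eigenvalue, with $\lambda_\emptyset=+\infty$. Vectors indexed by subsets are extended by zeros.

### 2.1. Computing a direction from a factorization

We call $d\ne0$ a *$b$-direction* if there are disjoint sets $S,T$, with $|T|\le b$, such that

$$(Hd)_i=0\quad(i\in S),\qquad d_i=0\quad(i\notin S\cup T). \tag{2}$$

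If $PHP^T=LDL^T$ is any block triangular factorization and $w\neq0$ is supported on a diagonal block of order at most $b$, then $P^TL^{-T}w$ satisfies (2). The Bunch–Parlett direction associated with the smallest eigenvalue of $D$ and the direction of [7] are thus 2-directions.

If also $H_S\succ0$, we speak of a *Cholesky $b$-direction*. It is a combination of at most $b$ of the *columns* $d_j=e_j-H_S^{-1}H_{S,j}$, $j\notin S$. The Schur complement of $H_S$ has entries $\Sigma_{ij}=d_i^THd_j=(Hd_j)_i$.

**Lemma 1.** *Let $S\subset U$, $|U\setminus S|\le b$, $\lambda_U\le-a<0$ and $\lambda_S\ge a'>0$. Then some Cholesky $b$-direction has Rayleigh quotient at most $-aa'/(a+a')$.*

**Proof.** Let $H_Uv=-tv$, with $\|v\|=1$ and $t\ge a$. Put $w=tH_S^{-1}v_S$ and $d=v+w$, so that (2) holds with $T=U\setminus S$. For $\rho=v^Tw$ we have $0\le\rho\le t/a'$ and $\|w\|^2\le\rho t/a'$. Hence

$$d^THd=v^THd=-t(1+\rho),\qquad \|d\|^2\le(1+\rho)(1+t/a').\qquad\square$$

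### 2.2. Improving the direction

After $k$ steps from $d$, the Lanczos method minimizes the Rayleigh quotient over

$$\mathcal K_k(H,d)=\operatorname{span}\{d,Hd,\dots,H^kd\}.$$

This space also contains the iterates of shifted power methods. For a given $H$, take the supremum of the quality over these spaces, as $d$ ranges over all $b$-directions with $d^THd<0$. The supremum is taken to be zero if there is no such direction. We define $\theta(n,b,k)$ as the infimum of this value over $H$.

## 3. The worst-case matrices

We first build a matrix on which pivoting achieves little and one Lanczos step adds almost nothing. Put $\omega_b=(b^2-1)/(4b)$, and choose $s>\omega_b$ such that $s-(b+1)/2$ is an integer. Let

$$r=\lfloor s\rfloor+b+1,\qquad m>r+s,\qquad \bar\mu=\frac{s\,\omega_b}{s-\omega_b}.$$

For $K>0$, let $A_K$ be the matrix of the quadratic form

$$s\|x\|^2-\sigma^2+K\sum_{j=1}^r(w_j-x_j)^2,\qquad \sigma=\sum_{j=1}^m x_j, \tag{3}$$

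on $\mathbb R^m\times\mathbb R^r$. Testing with $e_{r+1}+\dots+e_m$ gives $\lambda_{A_K}\le-(m-r-s)$. All other eigenvalues are positive, since (3) is a positive definite form minus one square.

**Lemma 2.** *Let $\varepsilon>0$ and let $K$ be sufficiently large. For every $b$-direction $d$ of $A_K$ with $d^TA_Kd\le0$, the Rayleigh quotient is at least $-\bar\mu-\varepsilon$ on $\mathcal K_1(A_K,d)$.*

**Proof.** Otherwise there are, along a sequence $K\to\infty$, such directions $d=(x,w)$ of unit norm and unit vectors $z\in\mathcal K_1(A_K,d)$ with $z^TA_Kz<-\bar\mu-\varepsilon$. Put $y=A_Kd$. We may assume that $S$ and $T$ are fixed, and that $d$, $z$ and $y/\|y\|$ tend to $d^*$, $z^*$ and $y^*$.

By (3), both $d^*$ and $z^*$ belong to $V=\{(x,w):w_j=x_j,\ j\le r\}$. Moreover, $0<s\|x^*\|^2\le(\sigma^*)^2$.

Put $g_j=sx_j-\sigma$ and $h_j=K(w_j-x_j)$, with $h_j=0$ for $j>r$. The entries of $y$ at $x_j$ and $w_j$ are $g_j-h_j$ and $h_j$. Choose $I\subset\{1,\dots,m\}$ of size $b$ containing every $j$ for which the coordinate $x_j$ or $w_j$ belongs to $T$.

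Let $j\notin I$. If $h_j=0$, then (2) gives $x_jg_j=0$. If $h_j\ne0$, it gives $w_j=0$, hence $x_j=-h_j/K\ne0$ and $h_j=g_j$. In both cases,

$$x_j^*g_j^*=0,\qquad |2h_j-g_j|=|g_j|. \tag{4}$$

The vector $\xi=sx^*/\sigma^*$ therefore satisfies $\sum_j\xi_j=s$, $\|\xi\|^2\le s$, and $\xi_j\in\{0,1\}$ outside $I$. The sum $\varphi=\sum_{j\in I}\xi_j$ differs from $s$ by an integer, so $|\varphi-b/2|\ge1/2$. Thus

$$s-\|\xi\|^2=\sum_{j\in I}\xi_j(1-\xi_j)\le\varphi-\varphi^2/b\le\omega_b,$$

which yields

$$s\|x^*\|^2-(\sigma^*)^2\ge-\bar\mu\|x^*\|^2\ge-\bar\mu. \tag{5}$$

At most $\lfloor s\rfloor$ entries of $\xi$ equal one. Hence some $j\le r$ outside $I$ has $\xi_j=0$, and for this index $g_j\to-\sigma^*\ne0$. By (4), the distance from $y$ to $V$ stays bounded away from zero. The projection of $y$ onto $V$ depends only on the $g_j$ and is bounded. Therefore $y^*\notin V$.

It follows that $z^*\in\operatorname{span}\{d^*,y^*\}\cap V$, so $z^*=\pm d^*$. Discarding the last term of (3) and using (5), we obtain $\liminf z^TA_Kz\ge-\bar\mu$, a contradiction. $\square$

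Each further step can be neutralized by adding one variable.

**Lemma 3.** *Let $A$ have one negative eigenvalue and all others positive, and let $0<\mu<|\lambda_A|$. Suppose that its Rayleigh quotient is at least $-\mu$ on $\mathcal K_1(A,x)$ for every $b$-direction $x$ with $x^TAx\le0$.*

*Given $k\geq0$ and $\varepsilon>0$, one can border $A$ with $k+3b+1$ rows and columns so that the resulting matrix $H$ has Rayleigh quotient at least $-\mu-\varepsilon$ on $\mathcal K_k(H,d)$ for every $b$-direction $d$ with $d^THd<0$.*

**Proof.** By interlacing, the principal submatrices of $A$ have nullity at most one. The $b$-directions of $A$ therefore lie in finitely many subspaces of dimension at most $b+1$, and so do their images under $A$.

Put $p=k+3b+1$. Choose generic vectors $c_1,\dots,c_p$, so that no nonzero vector in any of these subspaces is orthogonal to $b+1$ of them. Define

$$H=\begin{pmatrix}A&C\\C^T&K\operatorname{diag}(1,\dots,p)\end{pmatrix},\qquad C=(c_1,\dots,c_p).$$

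As $K\to\infty$, this matrix has $p$ eigenvalues $\Lambda_j=jK+O(1)$. The eigenvalue equations give corresponding unit eigenvectors

$$u_j=(c_j/\Lambda_j,\ e_j)+O(K^{-2}). \tag{6}$$

The other eigenvalues remain bounded. Their spectral projector $\Pi$ satisfies $\Pi\to I\oplus0$ and $H\Pi\to A\oplus0$.

Suppose that the conclusion fails along a sequence $K\to\infty$, for unit vectors $d=(x,w)$ and $z=\pi(H)d$, where $\pi(\zeta)=\sum_{i=0}^k\pi_i\zeta^i$. Negativity of $d^THd$ gives $w=O(K^{-1/2})$ and $Hd=O(K^{1/2})$. Pass to a subsequence on which $S,T$ are fixed and $d,z$ converge. Then $x^*=\lim x$ is a unit $b$-direction of $A$ with $x^{*T}Ax^*\le0$.

At least $k+1$ border indices $j$ lie outside $T$ and satisfy both $c_j^Tx^*\ne0$ and $c_j^TAx^*\ne0$. If such an index is outside $S$, then $w_j=0$, and (6) gives

$$u_j^Td=(c_j^Tx^*+o(1))/\Lambda_j.$$

If it is in $S$, the corresponding entry of $Hd$ vanishes, and

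$$u_j^Td=u_j^THd/\Lambda_j=(c_j^TAx^*+o(1))/\Lambda_j^2.$$

Since $z^THz<0$ and $\lambda_H$ is bounded, $\Lambda_j\pi(\Lambda_j)^2(u_j^Td)^2=O(1)$. Hence $\pi(\Lambda_j)=O(K^{3/2})$ at these $k+1$ indices. Interpolating $\pi(K\zeta)$ at the separated nodes $\Lambda_j/K$ shows that $\pi_i=O(K^{3/2-i})$. As $z-\Pi z\to0$, we conclude that

$$z=\pi_0\Pi d+\pi_1H\Pi d+o(1).$$

The vectors $x^*$ and $Ax^*$ are independent, since otherwise $x^*$ would have Rayleigh quotient $\lambda_A<-\mu$. Thus $z\to(z^*,0)$ with $z^*\in\mathcal K_1(A,x^*)$. This gives the contradiction $\liminf z^THz\ge z^{*T}Az^*\ge-\mu$. $\square$

**Theorem 1.** *If $b\ge1$ and $N=n-k\ge100b$, then*

$$\theta(n,b,k)\le\frac{b^2-1}{4bN}\left(1+8\sqrt{b/N}\right).$$

**Proof.** Put $\eta=\sqrt{b/N}\le1/10$. Choose an admissible $s\in[\sqrt{bN},\sqrt{bN}+1)$ and let $m=N-r-3b-1$. Then

$$m-r-s\ge N-3\sqrt{bN}-11b\ge N(1-4.1\eta),\qquad \bar\mu\le\frac{\omega_b}{1-\eta/4}.$$

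For small $\varepsilon$, Lemmas 2 and 3 give a matrix of order $n$ with $|\lambda_H|\ge m-r-s$, on which every permitted vector has Rayleigh quotient at least $-\bar\mu-2\varepsilon$. Let $\varepsilon\to0$ and use $(1-4.35\eta)^{-1}\le1+8\eta$. $\square$

**Corollary 1.** *If $k\le n-100$, then $\theta(n,1,k)=0$. If $\theta(n,2,k)\ge\theta>0$, then $k\ge n-\max\{200,\,0.7/\theta\}$.*

## 4. The choice of pivots

We obtain the sets in Lemma 1 by deleting indices. For $U\ne\emptyset$, let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $H_U$, and put $t=t_U=-\mu_1$. For $\ell\ge0$ define

$$\Psi_U(\ell)=\sum_{j\ge2}\frac1{\mu_j+t+\ell},\qquad M_U(\ell)=\sum_{j\ge2}\frac1{(\mu_j+t+\ell)^2},$$

allowing the value $+\infty$. When $t>0$, let $F_U(\ell)=(1+\ell/t)\Psi_U(\ell)$. Then

$$t\,\frac{dF_U}{d\ell}=\Psi_U(\ell)-(t+\ell)M_U(\ell). \tag{7}$$

### 4.1. Deleting indices

For $i\in U$ we write $U'=U\setminus\{i\}$, $t'=t_{U'}$ and $\epsilon=t-t'\ge0$.

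**Lemma 4.** *Let $|U|\ge2$, $t>0$, $\Psi=\Psi_U(\ell)<\infty$ and $M=M_U(\ell)$.*

*(a) If $(t+\ell)M\ge\Psi$, some deletion satisfies $t'>0$, $\epsilon\ell\Psi\le t$ and*

$$F_{U'}(\ell+\epsilon)+1/t'\le F_U(\ell)+1/t.$$

*(b) In all cases, some deletion satisfies $\epsilon\sqrt M\le1/2$ and*

$$\Psi_{U'}(\ell)\le\Psi+\tfrac12\epsilon\min\{M,\ell^{-2}\}.$$

*If this deletion has $\epsilon>2\ell$, it also satisfies $\Psi_{U'}(0)\le\Psi+3/(2\epsilon)$.*

**Proof.** Let $v$ be a unit eigenvector for $\mu_1$. Let $Q$ be the inverse of $B=H_U+(t+\ell)I$ on $v^\perp$, extended by $Qv=0$. For indices with $Q_{ii}>0$, put

$$\xi=v_i^2/Q_{ii},\qquad y=(Q^2)_{ii}/Q_{ii}.$$

Then $0<y\le\sqrt M\le\Psi$ and $\ell y\le1$. With weights $Q_{ii}/\Psi$, the mean of $\xi$ is at most $1/\Psi$ and the mean of $y$ is $M/\Psi$.

The test vector $v-(v_i/Q_{ii})Qe_i$ vanishes at $i$. Its Rayleigh quotient gives

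$$\epsilon\le\frac{\xi(1-\ell y)}{1+\xi y}. \tag{8}$$

The compression of $B$ to $W=v^\perp\cap e_i^\perp$ has inverse $Q'=Q-Qe_ie_i^TQ/Q_{ii}$. Its nonzero eigenvalues $q_1\ge q_2\ge\cdots$ satisfy $\sum q_j=\Psi-y$. They also satisfy $\sum q_j^2\le M$, because $0\preceq Q'\preceq Q$.

Since $W$ is a hyperplane of $\mathbb R^{U'}$, interlacing gives $\mu'_{j+1}+t+\ell\ge1/q_j$ for the eigenvalues of $H_{U'}$. Consequently, if $0\le\delta\le\ell+\epsilon$ and $\delta\sqrt M<1$,

$$\Psi_{U'}(\ell+\epsilon-\delta)\le\sum_j\frac{q_j}{1-\delta q_j}\le\Psi-y+\frac{\delta M}{1-\delta\sqrt M}. \tag{9}$$

(a) Put $\beta=t+\ell$ and $c=t\beta/(1+\beta\Psi)$. We claim that $\epsilon\le cy$ for some index. Otherwise (8) gives, for every index considered, $1-\ell y-cy^2>0$ and

$$\xi>h(y):=\frac{cy}{1-\ell y-cy^2}.$$

The function $h$ is increasing and convex between zero and its positive pole. Jensen's inequality then yields the contradiction

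$$1/\Psi>h(M/\Psi)\ge h(1/\beta)=1/\Psi.$$

For the index obtained, $\epsilon\le ty/\Psi$, so $\epsilon\ell\Psi\le t$. Also,

$$t'\ge t\,\frac{1+\beta(\Psi-y)}{1+\beta\Psi}>0.$$

Together with (9) for $\delta=0$, this proves (a).

(b) By averaging, some index has $\xi\le y/M$. Then (8) gives $\epsilon(M+y^2)\le y(1-\ell y)$. With $\eta=y/\sqrt M$ and $\chi=\ell\sqrt M$, it follows that

$$\epsilon\sqrt M\le\frac\eta{1+\eta^2}\le\frac12,\qquad \frac1{1-\epsilon\sqrt M}\le1+\frac43\eta,\qquad y\ge\epsilon M(1+\eta^2+\chi\eta).$$

Taking $\delta=\epsilon$ in (9), we find

$$\Psi_{U'}(\ell)-\Psi\le\epsilon M\left[(\tfrac43-\chi)\eta-\eta^2\right]\le\tfrac14\epsilon M(\tfrac43-\chi)_+^2.$$

The last expression is at most $4\epsilon M/9$ and at most $4\epsilon/(81\ell^2)$.

If $\epsilon>2\ell$, take $\delta=\ell+\epsilon$ instead. Then $\delta\sqrt M\le3/4$, and the last term of (9) is at most $6\epsilon M\le3/(2\epsilon)$. $\square$

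The next lemma provides deletions that raise the smallest eigenvalue quickly. Part (a) is the barrier step of [14, Proposition 3.4], whose short proof we include.

**Lemma 5.** *Let $U\neq\emptyset$ and $\Phi>0$.*

*(a) If $\zeta<\lambda_U$ and $\operatorname{tr}(H_U-\zeta I)^{-1}\le\Phi$, at most $j$ deletions give a set $S$ with $\lambda_S\ge\zeta+j/\Phi$.*

*(b) If $\Psi_U(0)\le\Phi$, one deletion gives a set $S$ with $\lambda_S\ge\lambda_U+1/(2\Phi)$.*

**Proof.** Both statements are trivial for $|U|=1$, so let $|U|\ge2$.

(a) The matrix $R=(H_U-(\zeta+1/\Phi)I)^{-1}$ is positive definite, and its eigenvalues satisfy $\sum r_i/(1+r_i/\Phi)\le\Phi$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}R)^2\le\Phi\operatorname{tr}R+\operatorname{tr}R^2.$$

Deleting $i$ lowers the trace of the inverse by $(R^2)_{ii}/R_{ii}$, which is at least $\operatorname{tr}R^2/\operatorname{tr}R$ for some $i$. The hypothesis is then restored at $\zeta+1/\Phi$, and we iterate.

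(b) At $\zeta=\mu_1+1/(2\Phi)$ we have $\mu_j-\zeta\ge(\mu_j-\mu_1)/2>0$ for $j\ge2$. Hence $\det(H_U-\zeta I)<0$ and $\operatorname{tr}(H_U-\zeta I)^{-1}\le0$. By Cramer's rule, some deletion has $\det(H_S-\zeta I)\ge0$. All eigenvalues of $H_S$ after the first exceed $\zeta$ by interlacing, so $\lambda_S\ge\zeta$. $\square$

### 4.2. Approaching the positive definite submatrices

Put $\phi(t)=\exp(9t^{-1/3})$. We now reduce $t$ to a prescribed level, with a growth in $F$ that does not depend on the number of deletions.

**Lemma 6.** *Let $a\ge64$ and $\Gamma=\phi(a/2)$. Suppose that some set $U$ satisfies*

$$t\ge a,\qquad F_U(\ell)\le\phi(t)\ \text{ for some }\ell\ge t^{2/3}. \tag{10}$$

*Then there are a set $U$ and a deletion with $t\ge a>t'$ for which one of the following holds:*

*(i) $t'\ge a/2$ and $F_{U'}(\ell')\le\Gamma$ for some $\ell'\ge(t')^{2/3}$;*

*(ii) $U'=\emptyset$ or $\Psi_{U'}(0)\le\Gamma$.*

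**Proof.** Choose a minimal set satisfying (10), and the smallest corresponding $\ell$. If $|U|=1$, then (ii) holds. Otherwise there are three cases.

Suppose first that $\ell>t^{2/3}$. Then $F_U(\ell)=\phi(t)\ge1$ and the derivative in (7) is nonpositive. Lemma 4(a) gives

$$\epsilon\le(t+\ell)/\ell\le1+t^{1/3}\le t/2,\qquad F_{U'}(\ell+\epsilon)\le\phi(t)\le\phi(t').$$

Minimality forces $t'<a$, and (i) follows.

Suppose next that $\ell=t^{2/3}$ and the deletion in Lemma 4(b) has $\epsilon\le t/2$. Then

$$F_{U'}(\ell)\le(1+2\epsilon t^{-4/3})\bigl(F_U(\ell)+\epsilon t^{-4/3}\bigr)\le\phi(t)\exp(3\epsilon t^{-4/3})\le\phi(t').$$

Again (i) follows from minimality.

In the remaining case, that deletion has $\epsilon>t/2\ge2\ell$. Therefore

$$\Psi_{U'}(0)\le\phi(t)+3/t\le\exp(9.2\,t^{-1/3})\le\Gamma.$$

If $t'\ge a$, then $t^{-1/3}\le0.8(t')^{-1/3}$, and

$$F_{U'}\bigl((t')^{2/3}\bigr)\le\bigl(1+(t')^{-1/3}\bigr)\Psi_{U'}(0)\le\phi(t').$$

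This contradicts minimality, so $t'<a$ and (ii) holds. $\square$

Small blocks require a separate final stage.

**Lemma 7.** *If $t>0$ and $tF_U(\ell)\le\kappa$ for some $\ell\ge0$ and $\kappa\ge1$, some Cholesky 2-direction has Rayleigh quotient at most $-t/(50\kappa^2)$.*

**Proof.** Scale $H$ and $\ell$ so that $t=\kappa^2$. The conditions $t\ge1/25$ and $F_U(\ell)\le t^{-1/2}$ then hold. Replace $U$ by a minimal set satisfying them for some $\ell\geq0$, and take the smallest such $\ell$. We seek a quotient at most $-1/50$. If $|U|=1$, a coordinate vector suffices.

Otherwise, suppose that $(t+\ell)M\ge\Psi$. Since $M\le\Psi^2$, we get $1\le tF_U(\ell)\le\sqrt t$. Lemma 4(a) then gives $t'\ge1/2$ and $F_{U'}(\ell+\epsilon)\le(t')^{-1/2}$, contradicting minimality.

Hence the derivative in (7) is positive, so $\ell=0$ and $M<\Psi/t$. Lemma 4(b) gives

$$\Psi_{U'}(0)\le t^{-1/2}\min\{1+\epsilon/(2t),\,5/4\}\le25/4.$$

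When $t'>0$, we have $1+\epsilon/(2t)\le\sqrt{t/t'}$. Minimality therefore forces $t'<1/25$. By Lemma 5(b), one more deletion gives $\lambda_S\ge1/25$, and Lemma 1 applies. $\square$

**Theorem 2.** *There are absolute constants $\gamma_0\in(0,1/4)$ and $C_0>0$ with the following property. Let $\beta\ge2|\lambda_H|$, $\nu\ge\beta\operatorname{tr}(H+\beta I)^{-1}$ and $2\le b\le\nu$. Then some Cholesky $b$-direction has quality at least*

$$\max\{\gamma_0,\ \tfrac14-C_0b^{-1/3}\}\,\frac b\nu. \tag{11}$$

**Proof.** Scale so that $\lambda_H=-\nu$. The full index set then has $F(\beta-\nu)\le1$, so it satisfies (10) for every $a\le\nu$.

Let $b$ exceed a sufficiently large absolute constant. Apply Lemma 6 with $a=b/2$, so that $\Gamma=1+O(b^{-1/3})$. If $U'=\emptyset$, take $S=\emptyset$. Otherwise apply Lemma 5(a) to $U'$ with $j=b-1$, as follows.

In case (i), take $\zeta=-(t'+\ell')$ and $\Phi=\Psi_{U'}(\ell')+1/\ell'$. Then

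$$(1+\ell'/t')\Phi\le\Gamma':=\Gamma+1/\ell'+1/t'=1+O(b^{-1/3}),$$

and hence

$$\lambda_S\ge\left(1+\frac{\ell'}{t'}\right)\left(\frac{b-1}{\Gamma'}-t'\right)\ge\frac b2-O(b^{2/3}).$$

In case (ii), the choices $\zeta=-t'-\sqrt b$ and $\Phi=\Gamma+b^{-1/2}$ give the same final bound. Since $\lambda_U\le-b/2$ and $|U\setminus S|\le b$, Lemma 1 gives a quotient at most $-b/4+O(b^{2/3})$.

For the remaining, bounded values of $b$, it suffices to find a Cholesky 2-direction whose quotient is below a negative absolute constant. If $\nu<64$, use Lemma 7 with $\kappa=64$. Otherwise use Lemma 6 with $a=64$ and distinguish three cases:

- If $U'=\emptyset$, take the coordinate vector of $U$.
- If $t'\ge1/(4\Gamma)$, apply Lemma 7 to $U'$ with $\kappa=64\Gamma$.
- Otherwise (ii) holds. Lemma 5(b) gives $\lambda_S\ge1/(4\Gamma)$ with $|U\setminus S|=2$, and Lemma 1 applies. $\square$

## 5. The effect of the Lanczos iterations

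We show that either $k$ steps attain quality $1/2$, or Theorem 2 applies with $\nu$ close to $n-k$. The direction of Theorem 2 need not have a component along the leftmost eigenvector, so the first alternative needs a different starting vector. We find it by a maximum-volume argument in the style of [5,10].

**Lemma 8.** *Let $n\ge2$ and let $v$ be a unit eigenvector for $\lambda_H$. Some Cholesky 2-direction satisfies $d^THd<0$ and $|v^Td|\ge n^{-12}\|d\|$.*

**Proof.** Scale so that $\lambda_H=-1$. Among the sets with $H_S\succ0$, including the empty set, choose one maximizing $(2n)^{-|S|}\det H_S$. Comparison with the addition of $j$, the removal of $i$ and their exchange gives

$$\Sigma_{jj}\le2n,\qquad (H_S^{-1})_{ii}\le\frac1{2n},\qquad (d_j)_i^2+(H_S^{-1})_{ii}\Sigma_{jj}\le1.$$

Indeed, the left-hand sides are the determinant ratios, and a positive ratio makes the new submatrix positive definite.

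Sum the last inequality over $i\in S$ and use $\Sigma_{jj}\ge-\|d_j\|^2$. This gives $\|d_j\|^2\le2n$, so the matrix $Z$ with columns $d_j$ has $\|Z\|^2\le2n^2$. The matrix $\Sigma+Z^TZ=Z^T(H+I)Z$ is positive semidefinite with trace at most $4n^2$. Therefore $\|\Sigma\|\le4n^2$.

Next choose $S_1$ to maximize $(2n)^{|S_1|}\det\Sigma_{S_1}$ subject to $\Sigma_{S_1}\succ0$. Comparison with removals gives $\|\Sigma_{S_1}^{-1}\|\le2n^2$. The columns $d'_j$ and the Schur complement $\Sigma'$ associated with $S\cup S_1$ thus satisfy

$$\|d'_j\|\le\sqrt2\,n(1+8n^4)\le13n^5,\qquad \Sigma'_{jj}\le1/(2n).$$

Let $J$ be the complement of $S\cup S_1$. Then

$$v_J^T\Sigma'v_J\le v^THv=-1,\qquad v^Td'_j=-(\Sigma'v_J)_j.$$

Hence $|v^Td'_j|\ge n^{-1/2}$ for some $j$, and then $|\Sigma'_{ij}|\ge1/n$ for some $i$. If $i=j$, this entry is negative and we take $d=d'_j$.

Otherwise, the vectors $d(\alpha)=d'_j-\alpha\operatorname{sign}(\Sigma'_{ij})d'_i$ have negative curvature for $\alpha=1/2$ and $\alpha=1$. Since $d'_j=2d(1/2)-d(1)$, one of them satisfies

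$$|v^Td|/\|d\|\ge1/(78n^{11/2})\ge n^{-12}.\qquad\square$$

**Theorem 3.** *Let $N=n-k$, and suppose that $2\le b\le N$ and $N\ge\log n$. Then $\theta(n,b,k)$ lies between two positive absolute multiples of $b/N$. Moreover, with an absolute implied constant,*

$$\theta(n,b,k)=\frac b{4N}\left[1+O\!\left(b^{-1/3}+\Big(\frac bN\Big)^{1/2}+\Big(\frac{\log n}N\Big)^{2/3}\right)\right].$$

**Proof.** The upper bounds follow from Theorem 1 if $N\ge100b$, and from $\theta\le1$ otherwise.

For the lower bounds, let $H$ have eigenvalues $-1=\mu_1\le\dots\le\mu_n$, and put $h=15\log_2n$.

Suppose first that $\mu_{N+j}\le\Lambda:=(j/h)^2$ for some integer $j$ with $h\le j\le k$. We use the standard combination of a Chebyshev polynomial with factors that remove outlying eigenvalues [1,15]. Let $\widehat T_j$ be the Chebyshev polynomial of degree $j$ transferred to $[-1/2,\Lambda]$, and put

$$\pi(\zeta)=\widehat T_j(\zeta)\prod_{\mu_i>\Lambda}\frac{\mu_i-\zeta}{\mu_i+1}.$$

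There are at most $k-j$ factors, so $\deg\pi\le k$. Also $|\pi|\le1$ on $[-1/2,\Lambda]$, while

$$|\pi(-1)|\ge\tfrac12(1+\Lambda^{-1/2})^j\ge2^{h-1}.$$

Take the direction $d$ of Lemma 8 with unit norm, and let $z=\pi(H)d$. Then

$$z^T(H+\tfrac12I)z\le-\tfrac12\,4^{h-1}n^{-24}+\Lambda+\tfrac12\le-\tfrac18n^6+\tfrac32n^2<0.$$

Thus $z$ has quality at least $1/2$, which exceeds $b/(4N)$.

In the remaining case, $\mu_{N+j}>(j/h)^2$ whenever $h\le j\le k$. For every $\beta\ge2$,

$$\sum_i\frac\beta{\mu_i+\beta}\le\frac{\beta(N+h)}{\beta-1}+\sum_{j\ge1}\frac\beta{\beta+(j/h)^2}\le\frac{\beta(N+h)}{\beta-1}+2h\sqrt\beta=:\nu.$$

Choose $\beta=2+(N/h)^{2/3}$. Since $h/N$ is bounded,

$$b\le N\le\nu=N\bigl(1+O((h/N)^{2/3})\bigr).$$

Both lower bounds now follow from (11). $\square$

## 6. Conclusions

In the range of Theorem 3, we have determined the order of the curvature that pivoting and Lanczos iterations can guarantee together. We have also found the leading constant when $b\to\infty$ and $b+\log n=o(n-k)$. For the Bunch–Parlett factorization mentioned in [13], a fixed value of $\theta$ in (1) requires $n-O(1/\theta)$ Lanczos steps in the worst case, whatever the pivot order.

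The results concern the quality of a single direction, and do not bound the number of outer iterations from below. The matrices of Section 3 have a large ratio $\|H\|/|\lambda_H|$, which the Chebyshev estimate in Section 5 shows to be necessary for long stagnation. The good pivot orders are existence results rather than inexpensive rules. Modified pivots, preconditioning and inverse iteration are not covered.

For fixed $b\ge2$, we have not determined the leading constant. Theorem 1 bounds it by $(b^2-1)/(4b)$, which is $3/8$ for the usual blocks of order two.
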